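# Cost Balancing and the Value of Exploration in the Censored Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A retailer who learns about demand from sales chooses orders that determine both current cost and future information. Outside a few conjugate families the Bayes-optimal policy is out of reach, and to our knowledge no heuristic was known to come within a constant factor of it. We show that ordering the quantity at which expected holding and lost-sales costs are equal costs at most four times the optimum. This holds for every prior, every demand family and every horizon, whenever the service level $r$ is at least $2/3$. The myopic policy has no such guarantee: its worst-case ratio over $T$ periods is exactly $T$. A simple override repairs it, giving the factor four while preserving convergence to the informed decision. For non-perishable inventory, we prove that dual-balancing is within a factor $40/r$ of optimal under censoring. At low service levels, the best ratio attainable from slightly inexact one-period forecasts is of order $\log(1/r)$.

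**Keywords:** demand censoring, Bayesian inventory control, cost balancing, myopic policy, approximation guarantees, exploration.

## 1 Introduction

When a product sells out, the retailer does not see how much more could have been sold. Larger orders therefore produce better data, and an optimal policy weighs this benefit against the cost of leftover stock. In a Bayesian formulation, this requires a dynamic program whose state is the entire posterior distribution.

Besbes, Chaneton and Moallemi (2022) asked whether that effort is needed, and how far one should depart from the myopic policy, which minimizes the current period's expected cost. They proved that myopic orders converge to the informed order under general priors. For Weibull demand with a gamma prior, they found the loss from myopia to be negligible in most instances. They left finite-horizon performance under general priors open, and observed that no clear alternative to the myopic policy is available in that setting.

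This paper supplies such an alternative. Its guarantee is multiplicative, is measured against the Bayes-optimal policy, and involves no feature of the prior.

**Main contributions.** Let $h$ and $p$ be the unit holding and lost-sales costs, and let $r=p/(h+p)$.

1. The *balanced policy* equates expected holding and lost-sales costs in each period. We prove that it costs at most 4 times the optimum when $r\ge 2/3$, and at most $2+4h/p$ times the optimum otherwise. The only assumption is that demand has a finite mean. In contrast, the worst-case ratio of the myopic policy equals the horizon at every service level.

2. We identify when the myopic order needs correcting. It suffices to override it when lost sales make up more than half of its expected cost and that cost exceeds twice the expected informed cost. The resulting policy has the same guarantee and still learns the informed order.

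3. For non-perishable inventory, we show that the dual-balancing policy keeps a constant-factor guarantee when lost sales are unobserved and demand must be learned.

4. At low service levels, a randomized rule achieves a ratio of order $\log(1/r)$. No rule that sees the prior only through slightly inexact one-period forecasts achieves a smaller order.

**Related literature.** Bayesian inventory control goes back to Scarf (1959). Under censoring, exact solutions rely on the conjugate families of Braden and Freimer (1991); see Lariviere and Porteus (1999) and Bisi et al. (2011). For general priors, Ding et al. (2002) show that the optimal perishable order is at least the myopic one. Chen (2010) derives bounds on optimal orders and proposes heuristics, and Chuang and Kim (2023) study exploration boosts. We know of no prior-independent cost ratio in this literature.

A second stream bounds additive regret against an informed or hindsight benchmark. Examples are Huh and Rusmevichientong (2009), Besbes and Muharremoglu (2013), Lugosi et al. (2017) and, for Thompson sampling, Chen et al. (2025) and Mukherjee et al. (2026). These bounds depend on the demand range or on model constants. They give no uniform cost ratio, because the optimal cost can be arbitrarily small relative to those quantities.

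Cost balancing and marginal cost accounting are due to Levi, Pál, Roundy and Shmoys (2007), with a lost-sales version by Levi, Janakiraman and Nagarajan (2008). Our balancing rules are theirs, and the new element is the guarantee under censoring. Their factor-two argument classifies periods by whether the optimal policy holds more stock, and it needs this event to be known to the balancing policy. Under censoring it is not known, since the two policies see different data.

We overcome this with a simulation device related to Efron's (1967) redistribute-to-the-right construction of the Kaplan–Meier estimator. Our rule for low service levels is a randomized one-period variant of the cost-inflation heuristic of Chen (2010).

Section 2 gives the model. Section 3 presents the constant-factor guarantees, Section 4 treats low service levels, and Section 5 concludes. Complete proofs are in the Supplement.

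## 2 Problem Formulation

A parameter $\theta$ is drawn from a prior on a standard Borel space. Given $\theta$, the demands $D_1,D_2,\dots$ are nonnegative and i.i.d. with distribution function $F(\cdot|\theta)$. We assume only that $\mathbb E[D_1]<\infty$. Nonparametric priors and distributions with atoms are allowed.

In period $t$ the retailer orders $y_t\ge0$, observes the sales $D_t\wedge y_t$, and incurs the cost
$$L(y_t,D_t)=h(y_t-D_t)^++p(D_t-y_t)^+,\qquad h,p>0.$$
Except in Section 3.4, leftover stock perishes. Let $V_T^*$ be the infimum of $\mathbb E\sum_{t\le T}L(y_t,D_t)$ over non-anticipating policies.

Let $\mathcal F_t$ be generated by the sales and the policy's random draws through period $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_{t-1}]$. The *forecast* $G_t$ is the law of $D_t$ given $\mathcal F_{t-1}$. Define
$$H_t(y)=h\,\mathbb E_t(y-D_t)^+,\qquad U_t(y)=p\,\mathbb E_t(D_t-y)^+,\qquad C_t=H_t+U_t .$$

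The *myopic order* $y_t^m$ is the smallest minimizer of $C_t$, which is the $r$-quantile of $G_t$. Put $m_t=C_t(y^m_t)$. Under any policy $(m_t)$ is a supermartingale, since $\mathbb E_t m_{t+1}\le \mathbb E_tC_{t+1}(y_t^m)=m_t$.

The *informed order* $y^i=y^i(\theta)$ is the smallest minimizer of $C(y|\theta)=\mathbb E[L(y,D_1)|\theta]$, and $C(\theta)$ is the minimum value. The informed cost satisfies
$$V_T^i:=T\,\mathbb E[C(\theta)]\le V_T^* .$$

The function $H_t-U_t$ is continuous, is nonpositive at zero, and has slope at least $h\wedge p$. Its unique zero is the *balanced order* $y_t^b$. This is the $r$-expectile of the forecast (Newey and Powell, 1987).

## 3 Worst-Case Analysis

### 3.1 The Myopic Policy

Let $V_T^m$ be the expected cost of the myopic policy.

**Proposition 1.** *For all $h$, $p$ and $T$, the supremum of $V_T^m/V_T^*$ over priors and demand families with $V_T^*>0$ equals $T$.*

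In the extremal example, demand is very large with small prior probability. One slightly larger order would detect this, but the myopic policy waits for repeated stockouts to move the posterior. The optimal policy loses almost nothing to censoring in this example. Thus the dominance of the cost of censoring over the cost of myopia, observed numerically by Besbes et al. (2022), does not extend to general priors.

### 3.2 Balanced and Guarded Policies

The *balanced policy* orders $y_t^b$ in every period. The *guarded myopic policy* orders $y_t^b$ if
$$U_t(y_t^m)>H_t(y_t^m)\qquad\text{and}\qquad m_t>2\,\mathbb E_t[C(\theta)],\tag{1}$$
and orders $y_t^m$ otherwise. Throughout, set $\gamma=\max\{1,2h/p\}$.

**Theorem 1.** *For every prior, demand family and horizon, the expected cost $V_T$ of either policy satisfies*
$$V_T\le 2V_T^*+2\gamma V_T^i .$$
*In particular, $V_T\le4V_T^*$ if $r\ge2/3$, and $V_T\le6V^*_T$ if $r\ge1/2$.*

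Neither policy uses the horizon or a value function. A discounted cost is a nonnegative combination of finite-horizon costs, so the same ratios hold under discounting.

The coefficient of $V_T^*$ is sharp. Take $T=1$ and $D_1=\theta\in\{0,1\}$, so that $V_1^i=0$. With $a=pP(\theta=1)<b=hP(\theta=0)$, both policies cost $2ab/(a+b)$, while $V_1^*=a$. The ratio tends to 2 as $a/b\to0$.

The first condition in (1) fails for uniform forecasts when $r\ge1/2$, and for exponential forecasts when $r\ge0.8$. The second says that ignorance of $\theta$ accounts for most of the current cost. It eventually fails under the usual regularity conditions.

**Proposition 2.** *Suppose $F(\cdot|\theta)$ is almost surely continuous on $\mathbb R$ and strictly increasing on $\mathbb R_+$. Then, almost surely, the guarded policy overrides the myopic order only finitely often, and its orders converge to $y^i(\theta)$.*

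### 3.3 A Lower Bound on the Optimal Cost

Theorem 1 follows from an inequality that holds along the trajectory of an arbitrary policy.

**Theorem 2.** *For any policy with orders $y_t$, and any $\mathcal F_{t-1}$-measurable $v_t\in[0,y_t]$,*
$$\mathbb E\sum_{t=1}^T\min\{H_t(v_t),U_t(v_t)\}\le V_T^*+\gamma\,\mathbb E\sum_{t=1}^TC(\theta)\mathbb I_{\{v_t>0\}} .$$

The proof has three steps.

1. We run a *shadow* copy of a comparison policy on the retailer's own sales. If a stockout hides a demand value that the shadow needs, the shadow keeps the stockout level as a *floor* and waits for a later demand at or above it. This slows the shadow but does not change its law.

2. When the retailer stocks at least as much as the shadow, lost sales are charged to the shadow. Otherwise, leftover units above the floor are charged to it. A martingale argument shows that each shadow cost is charged at most once in expectation.

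3. Leftover units below the floor sit at levels that demand has reached before. A pathwise matching of such leftovers with stockouts charges them to the informed cost.

The theorem also shows that the myopic policy can fail only through lost sales.

**Corollary 1.** *The expected total holding cost of the myopic policy is at most $2V_T^*+2\gamma V^i_T$.*

Hence, if $r\ge2/3$ and holding makes up a fraction $f$ of the myopic policy's expected cost, then $V_T^m\le(4/f)V_T^*$. The fraction $f$ can be estimated by simulating that policy alone.

### 3.4 Non-Perishable Case

Now let stock carry over. Starting from $x_1=0$, the retailer orders up to a level $y_t\ge x_t$, pays $L(y_t,D_t)$, and keeps $x_{t+1}=(y_t-D_t)^+$. In this subsection $V_T^*$ is the optimal cost under these constraints.

Write $D_{[t,j]}=D_t+\dots+D_j$. The holding cost attributable to the units ordered in period $t$ is
$$X_t=h\sum_{j=t}^T\big[(y_t-D_{[t,j]})^+-(x_t-D_{[t,j]})^+\big].$$
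The *dual-balancing policy* chooses the unique $y_t\ge x_t$ with $\mathbb E_tX_t=U_t(y_t)$. This requires the predictive law of future demands, but no model of future orders or beliefs.

**Theorem 1NP.** *In the non-perishable case with censored demand, dual-balancing costs at most $(40/r)V_T^*$ for every prior, demand family and horizon.*

The additional difficulty is that one excessive order may produce a long run of leftovers. We charge runs of typical length to the comparison policy, and show that the remainder is a fraction of the policy's own cost.

## 4 Analysis of Low Service Levels

We return to perishable stock. The factor in Theorem 1 grows like $1/r$ as $r\to0$. Randomization reduces this to a logarithm.

Suppose $p\le h$. Put $q=\lceil h/p\rceil$ and $B=6q^2$, and define
$$\bar y_t(\kappa)=\max\{y:C_t(y)\le\kappa m_t\},\qquad \kappa\ge1 .$$
The *random inflation policy* orders $\bar y_t(K_t)$. The $K_t\in[1,B]$ are independent draws with $P(K_t\ge\kappa)=1/\kappa$ for $1\le\kappa\le B$.

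**Theorem 3.** *If $p\le h$, random inflation costs at most $24(1+\ln B)V_T^*$ for every prior, demand family and horizon.*

To state a converse, fix a tolerance $\eta\in(0,\ln2]$. A *report* is an $\mathcal F_{t-1}$-measurable distribution $\hat G_t$ with $e^{-\eta}G_t\le\hat G_t\le e^\eta G_t$ as measures. A *forecast-based rule* knows $h$, $p$ and $T$. It may use past sales, past and current reports, and randomization, but it has no other access to the prior.

Let $\rho_\eta(h/p)$ be the infimum, over such rules, of the worst-case ratio to $V_T^*$. The worst case is over horizons, priors, demand families and reports.

**Theorem 4.** *For each fixed $\eta\in(0,\ln 2]$, we have $\rho_\eta(h/p)=\Theta(\log(2+h/p))$, uniformly in $h,p>0$.*

In this sense, looking beyond the current forecast can improve cost by a large factor only when the service level is close to zero.

## 5 Concluding Remarks

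Under censoring, a retailer can come within a constant factor of the optimal cost without computing the value of information. Balancing the two expected costs generates enough exploration under every prior. For perishable stock, the balancing is needed only when (1) holds.

Several questions remain open. For $r\ge2/3$, we know only that the worst-case ratio of the balanced policy lies between 2 and 4. The non-perishable constant has not been optimized, and we do not treat lead times. The lower bound in Theorem 4 requires a positive tolerance and does not cover rules that exploit exact forecasts.

---

# Supplement

Fix a comparison policy $\pi$ with finite $T$-period cost $V^\pi\ge V_T^i$. Randomization cannot lower the optimal Bayesian cost, so we take $\pi$ deterministic. Its $n$th order-up-to level $z_n$ is then a function of its first $n-1$ sales. It suffices to prove each upper bound with $V^\pi$ in place of $V_T^*$.

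A period-$t$ quantity is *predictable* if it is determined by $\mathcal F_{t-1}$ and the retailer's random draw in period $t$. Unless stated otherwise, sums run over $t\le T$.

## A Proofs for Section 3

### A.1 The Shadow System

Let $v_t\in[0,y_t]$ be predictable. The shadow executes $\pi$ in *steps*, each lasting one or more periods. At the start of period $t$ it is in step $n_t$, has order $Z_t=z_{n_t}$, and has floor $\ell_t$. Initially $n_1=1$ and $\ell_1=0$. There are three possible transitions.

- If $D_t\wedge v_t<\ell_t$, nothing changes.
- If $\ell_t\le v_t\le D_t$ and $v_t<Z_t$, the floor becomes $v_t$.
- Otherwise the step ends with shadow sales $D_t\wedge Z_t$. The next step begins with floor zero.

In the third case either $D_t<v_t$ or $v_t\ge Z_t$, so the retailer knows the shadow sales. Hence $Z_t$ and $\ell_t$ are $\mathcal F_{t-1}$-measurable for $t\le T$. For the analysis only, we set $v_t=\infty$ after period $T$ and continue until $T$ steps have ended.

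**Lemma A1.** *The parameter $\theta$, the shadow orders and the shadow sales have the same joint law as under $\pi$. Moreover,*
$$\mathbb E\sum_t \mathbb I_{\{v_t\ge Z_t\}}L(Z_t,D_t)\le V^\pi,\tag{A.1}$$
$$\mathbb E\sum_t\Big[p(D_t-Z_t)^+\mathbb I_{\{v_t\ge Z_t\}}+h\big((v_t\wedge Z_t)-(\ell_t\vee D_t)\big)^++C(\theta)\mathbb I_{\{\ell_t>0\}}\Big]\le V^\pi.\tag{A.2}$$

**Proof.** Let $S(x)=P(D_1\ge x|\theta)$. The floor moves to $v_t$ only if $D_t\ge v_t$, so $S(\ell_t)>0$ almost surely. After period $T$ a step ends with probability $S(\ell_t)$ in each period, so every step ends.

Condition on $\theta$ and on everything before step $n$, and write $z=z_n$. Fix $x\in(0,z]$. Call a period of this step *$x$-deep* if $\ell_t<x\le v_t$, and let $N_x$ be the number of such periods.

Put $\phi_t=1/S(\ell_t)$ while the step is in progress and $\ell_t<x$, and put $\phi_t=0$ afterwards. Its initial value is 1. When $\phi_t>0$, the conditional mean of $\phi_{t+1}$ is
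$$\begin{cases}\phi_t,& v_t<\ell_t,\\ (1-S(\ell_t))\phi_t+\mathbb I_{\{S(v_t)>0\}}=\phi_t-\mathbb I_{\{S(v_t)=0\}},&\ell_t\le v_t<x,\\ (1-S(\ell_t))\phi_t=\phi_t-1,&v_t\ge x.\end{cases}$$
Thus $\phi_t$ plus the number of earlier $x$-deep periods is a nonnegative supermartingale, and $\mathbb E N_x\le1$. If $S(x)>0$, the process is a martingale, $\phi_t\le1/S(x)$, and $\phi_t\to0$. In that case $\mathbb EN_x=1$.

The shadow sales are at least $x$ exactly when some $x$-deep period has $D_t\ge x$. Such a period ends the step or raises the floor to at least $x$, so there is at most one. The probability of this event is therefore $S(x)\mathbb EN_x=S(x)$. The shadow sales thus have the law of $D_1\wedge z$, and the first assertion follows by induction on $n$.

If $z>0$, the floor stays below $z$, so the periods with $v_t\ge z$ are exactly the $z$-deep ones. If $z=0$, the step lasts one period. In either case the step has at most one period with $v_t\ge z$ in expectation. This gives (A.1).

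Next,
$$\big((v_t\wedge z)-(\ell_t\vee D_t)\big)^+=\int_0^z\mathbb I_{\{\ell_t<x\le v_t\}}\mathbb I_{\{D_t<x\}}\,dx .$$
Since $\mathbb EN_x\le1$, the sum of these terms over the step has mean at most $\int_0^z(1-S(x))\,dx=\mathbb E[(z-D_1)^+|\theta]$. So step $n$ contributes at most $C(z_n|\theta)$ in conditional expectation to the first two terms of (A.2).

The step contributes only if $n\le n_T$, an event known when it begins. Those two terms therefore total at most $\mathbb E\sum_{n\le n_T}C(z_n|\theta)$. Each step begins with floor zero, so at most $T-n_T$ periods have $\ell_t>0$. The third term therefore totals at most $\mathbb E\sum_{n_T<n\le T}C(z_n|\theta)$. The two bounds add up to $V^\pi$. □

### A.2 A Pathwise Matching Inequality

Consider finite nonnegative sequences $(v_t,w_t,d_t)$ such that
$$w_t\le v_t\wedge R_t,\qquad R_t:=\max\big(\{0\}\cup\{v_s:s<t,\ d_s\ge v_s\}\big).$$
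Fix $k>0$. A *ledger* is a collection of masses on $\mathbb R_+$. It is initially empty and changes only as follows.

- If $d_t<w_t$, a mass $\alpha_t\in[0,1]$ is deposited at $a_t=(w_t+d_t)/2$.
- If $d_t\ge v_t$, a total mass $\beta_t\in[0,k]$ is removed from locations at or below $v_t$.

In the remaining cases $\alpha_t$ and $\beta_t$ are zero. Let $\Lambda(x)$ be the mass left at the end that was deposited in periods $s$ with $a_s<x\le w_s$.

**Lemma A2.** *For every $y\ge0$,*
$$\sum_t\big[\alpha_t(w_t-d_t)^++2\beta_t(d_t-v_t)^+\big]\le\sum_t\big[2(y-d_t)^+\mathbb I_{\{w_t>0\}}+2k(d_t-y)^+\big]+2\int_y^\infty(\Lambda(x)-k)^+dx .$$

**Proof.** Let $\Delta_t=(R_{t+1}-y)^+-(R_t-y)^+$. Then $0\le\Delta_t\le(d_t-y)^+$ and $\sum_t\Delta_t=(R-y)^+$, where $R$ is the final value of $R_t$.

Suppose mass deposited in period $s$ is removed in period $t$. Then $a_s\le v_t\wedge R_t$, so $\Delta_t\le(v_t-R_t)^+\le v_t-a_s$. Per unit, this mass contributes to the left side
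$$(w_s-d_s)+2(d_t-v_t)=2(a_s-d_s+d_t-v_t)\le2(y-d_s)^++2\big[(d_t-y)^+-\Delta_t\big].$$
Mass deposited in period $s$ and never removed contributes, per unit,
$$2(w_s-a_s)\le2(y-d_s)^++2\int_y^\infty\mathbb I_{\{a_s<x\le w_s\}}dx .$$

Sum these bounds. Each period deposits at most 1, and only if $w_s>0$, and each period removes at most $k$. Since $\Lambda$ vanishes above $R$,
$$\int_y^\infty\Lambda\le k\sum_t\Delta_t+\int_y^\infty(\Lambda-k)^+ .$$
The terms in $\Delta_t$ cancel, and the claim follows. □

**Lemma A3.** *In the shadow system, let $\mathcal T=\{t\le T:0<v_t<Z_t\}$. For every real $k\ge1$,*
$$\mathbb E\sum_{t\in\mathcal T}\min\Big\{H_t(v_t),\frac{2kh}pU_t(v_t)\Big\}\le h\,\mathbb E\sum_{t\in\mathcal T}\Big[\big(v_t-(\ell_t\vee D_t)\big)^++2(y^i-D_t)^+\mathbb I_{\{\ell_t>0\}}+2k(D_t-y^i)^+\Big].$$

**Proof.** Run a ledger on the periods in $\mathcal T$, with $d_t=D_t$ and $w_t=v_t\wedge\ell_t$. A positive floor equals $v_s$ for an earlier $s\in\mathcal T$ with $D_s\ge v_s$, so $w_t\le R_t$.

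Let $M_t$ be the mass at or below $v_t$ at the start of period $t$, and put $\lambda_t=\min\{1,M_t/k\}$. Use deposits $1-\lambda_t$ and removals $k\lambda_t$. The ledger depends on demands only through sales, so $\lambda_t$ is predictable.

We claim that $\Lambda\le k$. If $\Lambda(x)>0$, let $s$ be the last period contributing to it. Its deposit is positive, so $M_s<k$. All earlier contributions are present in period $s$ and lie below $x\le v_s$. Since $k\ge1$,
$$\Lambda(x)\le M_s+1-M_s/k\le k.$$

The minimum in the statement is at most the weighted average of its two arguments with weights $1-\lambda_t$ and $\lambda_t$. By predictability, the left side is therefore at most
$$h\,\mathbb E\sum_{t\in\mathcal T}\big[(1-\lambda_t)(v_t-D_t)^++2k\lambda_t(D_t-v_t)^+\big].$$
Now use $(v_t-D_t)^+=(w_t-D_t)^++(v_t-(\ell_t\vee D_t))^+$, and apply Lemma A2 on each sample path with $y=y^i(\theta)$. □

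We also record a consequence of the definition of $C(\theta)$. If $2kh\ge p$, then conditionally on $\theta$ and the past,
$$\mathbb E\big[2h(y^i-D_t)^+\mathbb I_{\{\ell_t>0\}}+2kh(D_t-y^i)^+\,\big|\,\theta,\text{past}\big]\le C(\theta)\mathbb I_{\{\ell_t>0\}}+\frac{2kh}{p}C(\theta).\tag{A.3}$$

### A.3 The Perishable Case

**Proof of Theorem 2.** Take $k=\max\{1,p/(2h)\}$, so that $2kh/p=\gamma\ge1$. By Lemma A3 and (A.3), the periods in $\mathcal T$ contribute at most
$$\mathbb E\sum_{t\in\mathcal T}\Big[h\big(v_t-(\ell_t\vee D_t)\big)^++C(\theta)\mathbb I_{\{\ell_t>0\}}+\gamma C(\theta)\Big].$$
A period with $v_t=0$ contributes nothing. A period with $v_t\ge Z_t$ contributes at most $U_t(Z_t)$. Add these bounds and apply (A.2). □

**Proof of Theorem 1.** Let $b_t=H_t(y_t^b)=U_t(y^b_t)$. The balanced policy has $C_t(y_t)=2b_t$, so its bound follows from Theorem 2 with $v_t=y_t^b$.

For the guarded policy, let $A_t=\{m_t>2\mathbb E_tC(\theta)\}$. On $A_t$ the order is $y_t^m\vee y_t^b$, and its expected cost is at most $2b_t$. Off $A_t$ the expected cost is at most $2\mathbb E_tC(\theta)$. Theorem 2 with $v_t=y_t^b\mathbb I_{A_t}$ gives
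$$V_T\le2V_T^*+2\gamma\,\mathbb E\sum_tC(\theta)\mathbb I_{A_t}+2\,\mathbb E\sum_tC(\theta)\mathbb I_{A_t^c}\le2V_T^*+2\gamma V^i_T.\qquad\square$$

**Proof of Corollary 1.** Apply Theorem 2 with $v_t=y_t^m\wedge y_t^b$. If $y_t^m\le y_t^b$, the minimum equals $H_t(y_t^m)$. Otherwise it equals $b_t$, and $H_t(y_t^m)\le m_t\le2b_t$. □

**Proof of Proposition 1.** The supermartingale property gives $V_T^m\le Tm_1\le TV_T^*$.

For the converse, let demand be uniform on $[\theta,\theta+1]$. Let $\theta=A>1$ with probability $\epsilon=(1-r)^T$, and let $\theta=0$ otherwise.

Under the myopic policy each stockout has predictive probability $1-r$. By induction, after $j<T$ consecutive stockouts the posterior probability of $A$ is $\epsilon(1-r)^{-j}\le1-r$, and the next order is at most 1. Hence $V_T^m\ge Tp\epsilon(A-1)$.

Ordering 1 in the first period reveals $\theta$ almost surely, so $V_T^*\le p\epsilon A+T(h+p)$. Letting $A\to\infty$ proves the claim. Even with uncensored observations the first period costs $m_1\ge p\epsilon(A-1)$, so the relative cost of censoring tends to zero. □

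**Proof of Proposition 2.** We adapt the martingale argument of Besbes et al. (2022). The distribution function $G_\infty(x)=\mathbb E[F(x|\theta)|\mathcal F_\infty]$ has a version that is continuous and strictly increasing on $\mathbb R_+$, with $G_\infty(0)=0$. Martingale convergence at rational points shows that $y_t^m$ converges to its $r$-quantile $y_\infty>0$.

Fix a rational $x$. On $\{x<y_\infty\}$ we eventually have $y_t\ge y_t^m>x$, so $F(x|\theta)$ is the limiting frequency of sales at most $x$. It is therefore $\mathcal F_\infty$-measurable on this event and equals $G_\infty(x)$ there. Letting $x\uparrow y_\infty$ gives $F(y_\infty|\theta)=r$, so $y_\infty=y^i$.

For every rational $y\ge0$ we have $\limsup_t m_t\le\mathbb E[C(y|\theta)|\mathcal F_\infty]$. The right side is Lipschitz in $y$, so letting $y\to y_\infty$ gives
$$\limsup_t m_t\le\mathbb E[C(\theta)|\mathcal F_\infty]=\lim_t\mathbb E_tC(\theta).$$
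This limit is positive. Hence the second condition in (1) eventually fails. □

### A.4 The Non-Perishable Case

**Proof of Theorem 1NP.** Let $\pi$ respect the inventory constraints, and run its shadow with $v_t=y_t$. Lemma A1 applies unchanged. Whether or not a step ends in period $t$, we have $Z_{t+1}\ge(Z_t-D_t)^+$.

*Step 1: Cost accounting.* Let $k=\lceil p/(2h)\rceil$. We run a ledger on all periods, with $d_t=D_t$ and with $w_t$ defined below. Call period $t$ *covered* if it starts with mass at least $k$ at or below $y_t$. Call it *open* if it is not covered and $y_t<Z_t$. With $W_0=D_0=0$, define
$$W_t=\begin{cases}y_t,&t\text{ open},\\(W_{t-1}-D_{t-1})^+,&\text{otherwise},\end{cases}\qquad w_t=W_t\wedge\ell_t .$$
Deposit mass 1 whenever $D_t<w_t$. Remove mass $k$ in each covered period with $D_t\ge y_t$. By induction $W_t\le y_t\wedge Z_t$, and both $W_t$ and the status of period $t$ are $\mathcal F_{t-1}$-measurable.

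For $s\le j$, the period-$j$ terms of $X_1,\dots,X_s$ are nonnegative and telescope to $h(y_s-D_{[s,j]})^+$. Taking $s=j$ shows that $\sum_tX_t$ is the total holding cost. Taking $s$ to be the last open period up to $j$ shows that
$$\sum_{t\text{ open}}X_t\le h\sum_j(W_j-D_j)^+.$$
Since $\mathbb E_tX_t=U_t(y_t)$, the expected cost of dual-balancing is at most $2(O+Q)$, where
$$O=h\,\mathbb E\sum_t(W_t-D_t)^+,\qquad Q=p\,\mathbb E\sum_{t\text{ not open}}(D_t-y_t)^+ .$$
The quantity $O$ is finite. It is at most the expected holding cost, which equals the expected lost-sales cost and so is at most $pT\,\mathbb ED_1$.

A period that is not open is covered or has $y_t\ge Z_t$. Also,
$$(W_t-D_t)^+\le(w_t-D_t)^++\big((y_t\wedge Z_t)-(\ell_t\vee D_t)\big)^+ .$$
Combine (A.2), Lemma A2 with $y=y^i$, and (A.3). Using $p\le2kh\le p+2h$ and $2+2h/p=2/r$, we obtain
$$O+Q\le\frac2rV^\pi+2h\,\mathbb E\int_{y^i}^\infty(\Lambda(x)-k)^+dx.\tag{A.4}$$

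*Step 2: The excess comes from a single run.* Suppose $\Lambda(x)>k$. Let $s$ and $s'$ be the $k$th and the last periods contributing to $\Lambda(x)$, so that $\Lambda(x)-k\le s'-s$.

Every period $t>s$ with $y_t\ge x$ is covered. If $(s,s']$ contained an open period, the last one would give $W_{s'}<x$, contradicting $x\le w_{s'}$. Hence it contains none, and
$$D_{[t,s'-1]}\le W_t-x\qquad\text{for }s\le t<s'.\tag{A.5}$$

Put $\epsilon=r/4$. For $d\ge0$ define the nondecreasing function
$$\tau(d)=\sup\{j\ge0:P(D_1+\dots+D_j\le d\,|\,\theta)>\epsilon\}.$$
Call $t$ *slow* for $x$ if $W_t\ge x$, the number $j=\tau(W_t-x)$ is finite, and $D_{[t,t+j]}\le W_t-x$. Let $\Sigma(x)$ count the slow periods $t\le T$. Define
$$\nu(x)=\max_{n\le T:\,z_n\ge x}\min\{\tau(z_n-x),\,T-n\},$$
with an empty maximum equal to zero.

If $t\in[s,s')$ is not slow, (A.5) gives $s'-t\le\tau(W_t-x)\le\tau(Z_t-x)$. Also $s'-t\le T-n_t$. So $1\le s'-t\le\nu(x)$, and at most $\nu(x)$ periods of $[s,s')$ are not slow. Therefore
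$$(\Lambda(x)-k)^+\le\Sigma(x)+\nu(x).\tag{A.6}$$

*Step 3: Bounding the two terms.* Given $\theta$ and the past, period $t$ is slow with probability at most $\epsilon\,\mathbb I_{\{W_t\ge x\}}$. Since $F(y^i|\theta)\ge r$,
$$h\,\mathbb E\int_{y^i}^\infty\Sigma(x)\,dx\le\epsilon h\,\mathbb E\sum_t(W_t-y^i)^+\le\frac\epsilon rO .$$

By Lemma A1, we may compute $\mathbb E\nu(x)$ in a system operated by $\pi$ itself. Let $Y(x)$ count the periods of that system that end with stock at least $x$. Fix $j\ge1$. On $\{\nu(x)\ge j\}$, consider the first $n\le T-j$ with $z_n\ge x$ and $\tau(z_n-x)\ge j$. Given $\theta$ and the past, the $j$ demands starting in period $n$ total at most $z_n-x$ with probability greater than $\epsilon$. On that event $Y(x)\ge j$.

Thus $\epsilon P(\nu(x)\ge j)\le P(Y(x)\ge j)$. Summing over $j$ and integrating over $x$ gives
$$h\int_0^\infty\mathbb E\nu(x)\,dx\le \frac h\epsilon\int_0^\infty\mathbb EY(x)\,dx\le\frac{V^\pi}\epsilon .$$

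Substituting both bounds into (A.4) through (A.6) yields $O+Q\le(10/r)V^\pi+O/2$. Hence $2(O+Q)\le(40/r)V^\pi$. □

## B Proofs for Section 4

### B.1 Random Inflation

The draw $K_t$ is independent of $m_t$ and has mean $1+\ln B$. Theorem 3 is therefore a consequence of the next lemma.

**Lemma B1.** *If $p\le h$, every policy with $y_t\ge\bar y_t(K_t)$ satisfies $\mathbb E\sum_tm_t\le24V^\pi$.*

**Proof.** Let $e_t$ be the unique solution of $H_t(y)=(2h/p)U_t(y)$, and put $u_t=U_t(e_t)$. For $y\le e_t$ we have $U_t(y)\ge u_t$, and for $y\ge e_t$ we have $H_t(y)\ge u_t$. So $u_t\le m_t$, and $C_t(e_t)\le Mm_t$ with $M=3h/p\le B$.

Call period $t$ a *probe* if $K_t\ge M$. This has probability $1/M$ and implies $y_t\ge e_t$.

Call period $t$ *near* if $Z_t\le\bar y_t(B)$, and *far* otherwise. Run the shadow with $v_t=Z_t$ if $Z_t\le\bar y_t(K_t)$, with $v_t=e_t$ in far probes, and with $v_t=0$ otherwise.

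*Step 1: The first $B$ periods.* In a near period,
$$m_t\le P(v_t\ge Z_t|\mathcal F_{t-1})\,C_t(Z_t).$$
Indeed, if $Z_t\le\bar y_t(1)$, the probability is 1. Otherwise $1\le C_t(Z_t)/m_t\le B$, and $K_t\ge C_t(Z_t)/m_t$ implies $v_t=Z_t$. By (A.1),
$$\mathbb E\sum_{t\text{ near}}m_t\le V^\pi.\tag{B.1}$$

In the first far period $\sigma$ we have $Bm_\sigma\le C_\sigma(Z_\sigma)$. The supermartingale property and Lemma A1 give
$$\mathbb E\sum_{t=\sigma}^{B\wedge T}m_t\le\mathbb E\big[C(Z_\sigma|\theta)\mathbb I_{\{\sigma\le T\}}\big]\le V^\pi .$$
Hence $\mathbb E\sum_{t\le B\wedge T}m_t\le2V^\pi$.

*Step 2: Demand above the probe level.* Here $\mathcal T$ consists of the far probes with $e_t>0$, and $u_t=0$ when $e_t=0$. Lemma A3 with $k=1$, together with (A.2), gives
$$\frac{2h}{pM}\,\mathbb E\sum_{t\text{ far}}u_t\le V^\pi+\frac{2h}{M}\,T\,\mathbb E|D_1-y^i|\le V^\pi+\frac23V_T^i .$$
The factor on the left is $2/3$. Using (B.1) for the near periods, we obtain $\mathbb E\sum_tu_t\le\frac72V^\pi$.

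*Step 3: Later periods.* We show that for $B<t\le T$,
$$\mathbb Em_t\le\frac2B\sum_{s=t-B}^{t-1}\mathbb Eu_s+\frac12\mathbb Em_{t-B}+3\,\mathbb EC(\theta).\tag{B.2}$$
Write $F=F(x|\theta)$ and $\bar F=1-F$. Then
$$C(\theta)=\int_0^\infty\min\{hF,p\bar F\}\,dx,\qquad m_t=\int_0^\infty\min\{h\mathbb E_tF,\,p\mathbb E_t\bar F\}\,dx .$$
So we may bound $\mathbb Em_t$ by making, for each $x$, an $\mathcal F_{t-1}$-measurable choice between paying $hF$ ("stock") and paying $p\bar F$. Call a period $s\in[t-B,t-1]$ *high* if $e_s>x$. There are three cases.

(i) Fewer than $B/2$ periods are high. Do not stock. The payment is at most $(2/B)\sum_sp\bar F\,\mathbb I_{\{e_s\le x\}}$, which gives the first term of (B.2).

(ii) At least $B/2$ periods are high, but fewer than $q$ of the first $B/2$ high periods are probes. Stock exactly when $x<y_{t-B}^m$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980), and here the mean is $B/(2M)\ge q$. So this case has probability at most $1/2$ given $\theta$ and $\mathcal F_{t-B-1}$. This gives the second term.

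(iii) Otherwise, the first $q$ high probes each reveal whether demand exceeded $x$. Stock exactly when all $q$ demands did. These periods are selected predictably, so given $\theta$ the expected payment in this case is at most
$$hF\bar F^q+p\bar F\min\{1,qF\}\le3\min\{hF,p\bar F\}.$$
The inequality uses $qF\bar F^{q-1}\le1$ and $h\le pq\le2h$. This gives the third term.

Summing (B.2) and using Steps 1 and 2 yields
$$\mathbb E\sum_tm_t\le(2+7+3)V^\pi+\tfrac12\mathbb E\sum_tm_t .$$
The sum is finite, so the lemma follows. □

### B.2 Forecast-Based Rules

**Proof of Theorem 4.** *Upper bound.* Costs computed from a report are within a factor 2 of the true forecast costs.

If $p\ge h$, balance the reported costs. Then $C_t(y_t)\le5\min\{H_t(y_t),U_t(y_t)\}$, and Theorem 2 gives a ratio of at most 15.

If $p<h$, order the largest quantity whose reported cost is at most $4K_t$ times the minimum reported cost. Then $y_t\ge\bar y_t(K_t)$ and $C_t(y_t)\le16K_tm_t$. Lemma B1 gives a ratio of at most $384(1+\ln B)$.

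*Lower bound.* Normalize $p=1$ and put $J=\lfloor\frac14\log_2(\eta h/4)\rfloor$. We show that every rule has ratio at least $J/272$ when $J\ge1$. Since every ratio is also at least 1, this suffices.

*Step 1: The instances.* Set $N=2^J$, $T=JN$ and $\delta=T/h$. Then $4\delta T=4T^2/h\le\eta$. Let $\theta\in\{0,1\}$ with $P(\theta=1)=1/T$. For $i=0,\dots,J$, demand falls in the band
$$I_i=[1+2^i/h,\ 1+2^{i+1}/h)$$
with probability $2^i/(4N)$. These probabilities total less than $1/2$. Demand is 0 with probability $\theta\delta$, and it is 1 with the remaining probability.

There are $J$ instances, indexed by $j=0,\dots,J-1$. In instance $j$, demand is uniform within each band other than $I_j$. Divide $I_j$ into $\lceil1/\delta\rceil$ equal cells, and mark the first fraction $1/T$ of each cell. Within $I_j$, demand is uniform on the marked set if $\theta=1$, and uniform on its complement if $\theta=0$. The initial forecast $G_1$ is uniform within every band and is the same in all instances.

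*Step 2: The optimal cost.* In instance $j$, order $\sup I_j$ until a demand falls in $I_j$, which reveals $\theta$. Order $1-\theta$ afterwards.

Demand never exceeds $1+2N/h\le1+1/T$. For either value of $\theta$, the first phase lasts $4N/2^j$ periods on average. Given $\theta$, each of its periods has expected cost at most $2^{j+1}+T\theta+1/T$, and the prior mean of this bound is at most $4\cdot2^j$. Each later period costs at most $\theta+1/T$. Thus
$$V_T^*\le16N+2\le17N .$$

*Step 3: The reports.* Call a history *quiet* if it contains no uncensored demand equal to 0 or lying in $I_j$.

Every observation in a quiet history has a likelihood ratio, for $\theta=1$ against $\theta=0$, in $[1-2\delta,1+2\delta]$. This is immediate except for a stockout at a level inside $I_j$. There the two stockout probabilities differ by at most the mass of one cell, which is at most $\delta/4$. Both are at least $1/4$, the mass of $I_J$.

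After a quiet history, the posterior odds are therefore within a factor $e^{4\delta T}\le e^\eta$ of the prior odds, so $G_1$ is a valid report. We issue $G_1$ while the history is quiet, and the exact forecast afterwards.

Under $G_1$, demand is 0 with probability $1/h$, is otherwise at least 1, and is at most 1 with probability at least $1/2$. Hence $C_1(y)\ge\frac12(1+h(y-1)^+)$. On quiet histories it follows that
$$C_t(y)\ge\tfrac14\big(1+h(y-1)^+\big).\tag{B.3}$$

*Step 4: The cost of the rule.* Consider a reference run in which every report is $G_1$, demand is never 0, and all bands are uniform. This run does not depend on $j$. Put $s_t=h(y_t-1)^+$. Let $t_j$ be the first period with $D_t\in I_j$ and $s_t>2^j$, with $t_j=\infty$ if there is none.

Couple the reference run with instance $j$ given $\theta=0$, so that the demands differ only in their position within $I_j$. Through period $t_j$, the two runs place the same orders, and they do so on quiet histories. By (B.3) and $P(\theta=0)\ge1/2$, the rule's cost in instance $j$ is at least
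$$\tfrac18\,\mathbb E\sum_{t\le t_j\wedge T}(1+s_t).$$

Let $\sigma\le T$ be the first period with $\sum_{t\le\sigma}(1+s_t)\ge T$. The event $\{t<\sigma\}$ is determined before $D_t$ is drawn. Given the past and the current order, period $t$ is one of the $t_j$ with probability at most
$$\sum_{j:\,2^j<s_t}\frac{2^j}{4N}\le \frac{s_t}{2N}.$$
Therefore $\sum_{j<J}P(t_j<\sigma)\le T/(2N)=J/2$, and some $j$ has $P(t_j\ge\sigma)\ge1/2$.

In that instance the rule costs at least $T/16=JN/16$, while $V_T^*\le17N$. The ratio is at least $J/272$. □
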